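# Global Convergence in Neural ODEs: Impact of the Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE gains depth by integrating for longer, with no new parameters. Existing convergence guarantees for weight-tied Neural ODEs, however, rest on estimates that deteriorate exponentially in the horizon $T$. We remove this dependence for ReLU, leaky ReLU, Softplus, ELU, GELU and SiLU. At the standard Gaussian initialization, with no $1/T$ rescaling of the dynamics, gradient descent fits any $N$ separated inputs at a width **polynomial in $T$**, and at a linear rate **independent of $T$**. Two results lead to this. First, the Jacobian of the finite network grows at the same exponential rate as its hidden state, up to a polynomial factor, throughout training. Second, the angle between any two inputs collapses at the exact order $1/T$, yet every eigenvalue of the Neural Tangent Kernel (NTK) has the same order in $T$. At long horizons its condition number lies between $cN$ and $CN\log 2N$, whatever the data. We also show that the kernel description requires a width at least linear in $T$.

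## 1 Introduction

Neural ODEs (Chen et al., 2018) replace a stack of layers by the flow of one learned vector field. Gao et al. (2025) proved that gradient descent trains a sufficiently wide weight-tied Neural ODE to zero loss, provided the activation is smooth and non-polynomial. Their horizon $T$ is fixed and their width threshold is not quantitative. For long horizons they recommend shrinking the weights by $1/T$. Since the model depends on the weight scale $\sigma_w$ and on $T$ only through $\sigma_wT$, this amounts to keeping the horizon bounded. We ask what happens when it is not bounded.

The first challenge is stability at finite width. For ReLU, Gronwall's inequality bounds the growth of perturbations by $e^{2\sigma_wT}$, whereas the hidden state grows like $e^{\sigma_wT/\sqrt2}$. Any gap between these exponents makes a perturbation argument require exponential width. The exact exponent is therefore needed, in operator norm, for a linear system whose coefficients depend on the random matrix that drives it.

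The second challenge is conditioning. Rectifiers push all inputs toward one direction, so the NTK could degenerate. With independent layers, a scalar recursion decides this question. With shared weights, every pair of times interacts and no such recursion is available.

Our contributions are as follows. They are stated in the time unit of Section 2, in which the state grows like $e^t$.

1. At polynomial width, the linearized flow from time $s$ to time $t$ has norm at most $CT^3e^{t-s}$, uniformly near initialization (Theorem 1).
2. At infinite width, all trajectories approach one ray, and the angle between two distinct inputs has order exactly $1/T$ (Proposition 1 and Theorem 2).
3. For any dataset of distinct inputs, all eigenvalues of the limiting NTK have order $Te^{2T}$ (Theorem 3). Polynomial width is sufficient for this kernel to describe the network, and linear width is necessary (Theorem 4 and Proposition 2).
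4. Gradient descent converges at a width polynomial in the horizon, the sample size and the inverse separation, at a horizon-independent rate (Theorem 5).

Proofs are in Appendices A–E. Earlier work is discussed in Appendix F.

## 2 Preliminaries

### 2.1 Neural ODEs

We use the model of Gao et al. (2025):
$$f(x;\theta)=\frac{\sigma_v}{\sqrt n}v^\top\phi(h_T),\qquad h_0=\frac{\sigma_u}{\sqrt d}Ux,\qquad \dot h_t=\frac{\sigma_w}{\sqrt n}W\phi(h_t).$$
Inputs lie on $\mathbb S^{d-1}$. All of $\theta=(U,W,v)$ is trained, starting from a point $\theta^0$ with independent $\mathcal N(0,1)$ entries.

**Assumption 1 (rectifiers).**

1. $\phi$ is continuous, is $C^2$ away from $0$, and satisfies $|\phi''(z)|\le C(1+|z|)^{-3}$ there. Its slopes $\alpha_\pm=\phi'(\pm\infty)$ satisfy $\alpha_+>\alpha_-\ge0$.
2. Either $\phi$ is nondecreasing with $\phi(z)+\phi(-z)\ge0$, or $\phi(z)=\alpha_+z\,p(z)$ for a distribution function $p$ with $p(z)+p(-z)=1$.

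All six activations in the abstract qualify.

Put $\sigma=\sigma_u/\sqrt d$ and $\mu^2=(\alpha_+^2+\alpha_-^2)/2$. Replace $h$ by $h/\sigma$, $\phi(z)$ by $\phi(\sigma z)/(\sigma\mu)$, and $t$ by $\sigma_w\mu t$. This preserves Assumption 1. It leaves a constant factor in $f$, which can be absorbed into the labels and the learning rate. We therefore assume
$$\sigma=\sigma_w=\sigma_v=\mu=1 .$$
Constants $c,C>0$ depend only on the normalized activation and may change from line to line. Throughout, $T\ge1$.

Set $A=W/\sqrt n$, $\mathbf u_t=e^{-t}h_t$ and $\phi_t(z)=e^{-t}\phi(e^tz)$. Then
$$\dot{\mathbf u}_t=-\mathbf u_t+A\phi_t(\mathbf u_t).$$
Let $D_t=\operatorname{diag}\phi_t'(\mathbf u_t)$, let $J(t,s)$ be the propagator of $-I+AD_t$, and let $\lambda_t=J(T,t)^\top D_Tv/\sqrt n$. The adjoint method gives
$$e^{-T}\nabla_\theta f=\Big(\lambda_0x^\top,\ \ \frac1{\sqrt n}\int_0^T\lambda_t\,\phi_t(\mathbf u_t)^\top dt,\ \ \frac{\phi_T(\mathbf u_T)}{\sqrt n}\Big).\tag{1}$$
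If $\phi$ has a kink, we fix $\phi'(0)$ between the one-sided derivatives and take (1) as the definition of the gradient. Our proofs do not need $f$ to be differentiable.

### 2.2 Neural Tangent Kernel

Gradient descent on $L(\theta)=\frac12\sum_{a=1}^N(f(x_a;\theta)-y_a)^2$ is the iteration $\theta^{k+1}=\theta^k-\eta\nabla L(\theta^k)$. The NTK is $K_\theta(x,\bar x)=\langle\nabla_\theta f(x),\nabla_\theta f(\bar x)\rangle$.

Its limit is described by a centered Gaussian field $u_t(x)$, constructed in Appendix B.1. Writing $\bar u=u(\bar x)$, define
$$Q(t,s)=\mathbb E\,u_t\bar u_s,\qquad \Sigma(t,s)=\mathbb E\,\phi_t(u_t)\phi_s(\bar u_s),\qquad \dot\Sigma(t,s)=\mathbb E\,\phi_t'(u_t)\phi_s'(\bar u_s).$$
Let $\mathcal KF(t,s)=\int_0^t\!\int_0^se^{-(t-t')-(s-s')}F(t',s')\,ds'dt'$. The covariance $Q$ and a tangent covariance $\Theta$ solve
$$Q=e^{-t-s}\,x\cdot\bar x+\mathcal K\Sigma,\qquad \Theta=e^{-t-s}\,x\cdot\bar x+\mathcal K(\Sigma+\dot\Sigma\Theta),\tag{2}$$
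and we set
$$K_\infty(x,\bar x)=e^{2T}(\Sigma+\dot\Sigma\Theta)(T,T).\tag{3}$$
We also write $K_\theta$ and $K_\infty$ for the $N\times N$ Gram matrices. The extreme eigenvalues of $K_\infty$ are $\lambda_{\min}$ and $\lambda_{\max}$.

## 3 Stability of Neural ODEs and Their Gradients

Let $\mathbb B$ be the Euclidean ball of radius $n^{1/40}$ around $\theta^0$. Training will remain in this ball.

**Theorem 1.** *Suppose Assumption 1 holds, fix $N$ inputs, and let $n\ge(2NT)^C$. With probability at least $1-n^{-1/1000}$, for all these inputs, all $\theta\in\mathbb B$ and all $0\le s\le t\le T$,*
$$\|J(t,s)\|\le CT^3 .$$

The linearized flow of $h$ is $e^{t-s}J(t,s)$, so no perturbation outgrows the state by more than a polynomial factor. The instantaneous norm $\|AD_t\|$ is too large to give this bound. The proof instead factors the linearized flow, in a free probability model, into two flows that each have the correct exponent.

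## 4 NNGP and NTK at Long Horizons

### 4.1 NNGP: Forward Propagation of Inputs

The next result shows that $e^t$ is the exact growth rate of the state. It also shows that the direction of the state forgets the input.

**Proposition 1.** *Under Assumption 1, there are $r_\infty>0$ and a standard Gaussian variable $\omega_*$, neither depending on $x$, such that*
$$\|u_t(x)-r_\infty\omega_*\|_{L^2}\le \frac C{1+t}.$$

Let $\delta_t(x,\bar x)$ be the angle between $u_t(x)$ and $u_t(\bar x)$ in $L^2$. For $0<\Delta\le1$, put
$$\Delta_T=\min\{1,\ \Delta\,T^{1/50}\}\ \ge\ \Delta .$$

**Theorem 2.** *Suppose Assumption 1 holds, $\|x-\bar x\|\ge\Delta$ and $T\ge C$. Then*
$$\frac{c\,\Delta_T}{T}\le\delta_T(x,\bar x)\le\frac CT .$$

### 4.2 NTK: Backpropagation of Gradients

At angle $1/T$, two inputs activate sets of neurons that differ in a fraction of order $1/T$. Accumulated over time $T$, this is just enough to separate their gradients.

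**Theorem 3.** *Suppose Assumption 1 holds, $\|x_a-x_b\|\ge\Delta$ for $a\ne b$, and $T\ge C\log(2N/\Delta)$. Then*
$$\frac{c\,\Delta_T^2}{\log(2N/\Delta_T)}\le\frac{\lambda_{\min}}{Te^{2T}}\le C,\qquad\quad cN\le\frac{\lambda_{\max}}{Te^{2T}}\le CN .$$
*The two upper bounds hold for every $T\ge1$ and all inputs.*

The condition number is thus bounded uniformly in the horizon. Once also $T\ge\Delta^{-50}$, it lies between $cN$ and $CN\log 2N$.

**Theorem 4.** *In the setting of Theorem 1, with probability at least $1-n^{-1/1000}$,*
$$\sup_{\theta\in\mathbb B}\|K_\theta-K_\infty\|\le n^{-1/1000}e^{2T}.$$

Some polynomial growth of the width is needed for such a statement.

**Proposition 2.** *Suppose Assumption 1 holds and $T\ge C$. Suppose that at each horizon in $[T,2T]$, the ratio $K_{\theta^0}(x,x)/K_\infty(x,x)$ lies in $[1/2,2]$ with probability at least $2/3$. Then $n\ge cT$.*

## 5 Global Convergence Analysis at Long Horizons

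**Assumption 2.** The inputs lie on $\mathbb S^{d-1}$ and satisfy $\|x_a-x_b\|\ge\Delta$ for $a\ne b$, where $0<\Delta\le1$. The labels are bounded by a constant, on which $C$ below may depend.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Each of the following statements holds with probability at least $1-n^{-1/1000}$.*

1. *Let $T\ge1$, $\lambda_{\min}>0$, $0<\eta\le1/\lambda_{\max}$ and $n\ge\big(2NT(1+e^{2T}/\lambda_{\min})\big)^C$. Then for all $k$,*
$$\|\theta^k-\theta^0\|\le\frac{4\sqrt{\lambda_{\max}L(\theta^0)}}{\lambda_{\min}},\qquad L(\theta^k)\le\Big(1-\frac{\eta\lambda_{\min}}2\Big)^{2k}L(\theta^0).$$
2. *Let $T\ge C\log(2N/\Delta)$, $n\ge(2NT/\Delta)^C$ and $\eta=ce^{-2T}/(NT)$. Then for all $k$,*
$$L(\theta^k)\le\Big(1-\frac{c\,\Delta_T^2}{N\log(2N/\Delta_T)}\Big)^kL(\theta^0).$$

The horizon must enter the learning rate, whose order in part 2 is that of $1/\lambda_{\max}$. The vector field needs no rescaling. At long horizons, every $O(N\log2N)$ steps halve the bound on the loss.

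## 6 Conclusions

Rectifier Neural ODEs remain trainable at horizons polynomial in their width. Their states and Jacobians grow at the same exponential rate, and their inputs collapse slowly enough for the NTK to stay well conditioned. Our results concern the kernel regime and a model without biases. We have not optimized the exponents in the width bounds, and the optimal power of $T$ remains open.

## References

- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023. arXiv:2108.06312.
- R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.
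- R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- T. Gao, S. Sun, H. Liu, H. Gao. Global convergence in Neural ODEs: impact of activation functions. *ICLR*, 2025. arXiv:2509.22436.
- U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin. Global convergence of over-parameterized deep equilibrium models. *AISTATS*, 2023.
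- P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. *ICLR*, 2024.
- N. Muça Cirone, M. Lemercier, C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. *ICML*, 2023.
- G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.
- M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.
- H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.
- G. Yang, S. Schoenholz. Mean field residual networks: on the edge of chaos. *NeurIPS*, 2017.

## A Useful Mathematical Results

Let $\psi(z)=\max(\alpha_+z,\alpha_-z)$ and $L_1=\sup|\phi'|$. Assumption 1 gives $|\phi'(z)-\psi'(z)|\le C(1+|z|)^{-2}$ and $|z\phi''(z)|\le C$. Hence $|\phi_t-\psi|\le Ce^{-t}$ and $|\phi_t-\phi_s|\le C|t-s|$. Also, for every $\epsilon>0$,
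$$|\phi_t'(z)-\phi_s'(z')|\le C\big(|t-s|+\mathbf 1_{|z|\le\epsilon}+|z-z'|/\epsilon\big).\tag{4}$$

Let $X,Y$ be centered and jointly Gaussian, and write $\|\cdot\|$ for the $L^2$ norm. For Lipschitz $F$ and $G$, Gaussian integration by parts gives $\mathbb EF(X)Y=\mathbb EF'(X)\,\mathbb EXY$. At fixed variances, the derivative of $\mathbb EF(X)G(Y)$ in the covariance is $\mathbb EF'(X)G'(Y)$.

Put $\beta=(\alpha_+-\alpha_-)^2/2\pi\in(0,1/\pi]$. For unit variances and correlation $\rho=\cos\vartheta$, the arc-cosine formulas (Cho and Saul, 2009) give
$$k_0(\rho):=\mathbb E\psi'(X)\psi'(Y)=1-\beta\vartheta,\qquad k_1(\rho):=\mathbb E\psi(X)\psi(Y)=\rho+\beta(\sin\vartheta-\vartheta\cos\vartheta).\tag{5}$$

The symmetry $(X,Y)\mapsto(-X,-Y)$ gives an identity that is used throughout:
$$\|\psi'(X)Y\|=\|Y\|\qquad(X\neq0).\tag{6}$$
If $\|X\|\ge c$, then $\|\phi_t'(X)-\psi'(X)\|_{L^4}\le Ce^{-t/4}$. With $\varrho_t=Ce^{-t/4}$, it follows that
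$$\|\phi_t'(X)Y\|\le(1+\varrho_t)\|Y\|,\qquad\|\phi_t'(X)\|\le1+\varrho_t .\tag{7}$$
If also $\|Y\|\ge c$, then $\mathbb E\phi_t'(X)\phi_s'(Y)$ is within $\varrho_t+\varrho_s$ of $k_0(\rho)$.

**Theorem 6** (Bandeira et al., 2023, Section 2.1, applied to the self-adjoint dilation). *Let $X=X_0+\sum_ig_iX_i$ be a $p\times p$ matrix, where the $g_i$ are independent standard Gaussians. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$ for a free semicircular family $(s_i)$, and suppose it is invertible. Put*
$$\mathsf s^2=\Big\|\sum X_i^*X_i\Big\|\vee\Big\|\sum X_iX_i^*\Big\|,\qquad \mathsf v^2=\|\operatorname{Cov}(X)\|,$$
*where $\operatorname{Cov}(X)$ is the covariance matrix of the entries. For $z\ge0$, with probability at least $1-e^{-z^2}$,*
$$s_{\min}(X)\ge\|X_{\rm free}^{-1}\|^{-1}-C\big(\sqrt{\mathsf{vs}}\,(\log2p)^{3/4}+\mathsf vz\big).$$

Finally, let $\mathbb Q\ll\mathbb P$ have relative entropy $\mathrm{Ent}$. Let $F\ge0$, and let $B$ be an event. Jensen's inequality under $\mathbb Q(\cdot\mid B)$, together with $z\log z\ge-1$, gives
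$$\log\mathbb E_{\mathbb P}[e^{-F};B]\ge\log\mathbb Q(B)-\frac{\mathbb E_{\mathbb Q}F+\mathrm{Ent}+1}{\mathbb Q(B)}.\tag{8}$$

## B Forward Propagation at Infinite Width

### B.1 Construction of the limit

Take a probability space generated by countably many independent standard Gaussians, and let $H\subset L^2$ be their closed linear span. In mutually orthogonal subspaces of $H$, place:

- two standard Gaussian vectors $g,g'\in\mathbb R^d$;
- a sequence $(\zeta_j)$ of independent standard Gaussians;
- the ranges of two linear isometries $S,S':L^2\to H$.

Solve in $H$ the equations
$$\begin{aligned}\dot u_t&=-u_t+S\phi_t(u_t),&u_0&=g\cdot x,\\ \dot\xi_t&=-\xi_t+S\big(\phi_t'(u_t)\xi_t\big)+S'\phi_t(u_t),\qquad&\xi_0&=g'\cdot x.\end{aligned}\tag{9}$$
The first equation is globally Lipschitz, and the second is linear with bounded coefficients. Picard iteration shows that the law of $(u(x),u(\bar x))$ depends only on $x\cdot\bar x$.

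Let $H_u$ be the closed span of all the $u_t(x)$. If $\xi\in H$ is orthogonal to $H_u$, then it is independent of $u$. So $\mathbb E[\phi_t'(u_t)\xi\,\phi_s(\bar u_s)]=0$, which gives $S(\phi_t'(u_t)\xi)\perp H_u$. The initial value and the forcing of the second equation are also orthogonal to $H_u$. The field $\xi$ is therefore independent of $u$.

Taking inner products in the integrated form of (9) now gives (2), with $\Theta(t,s)=\mathbb E\xi_t\bar\xi_s$.

### B.2 Proof of Proposition 1

Write $r_t=\|u_t\|$, $\omega_t=u_t/r_t$ and $\nu_t=\|\dot\omega_t\|$. We also prove that, for $1\le t\le T$,
$$\nu_t+\|\dot u_t\|\le Ct^{-3/2},\qquad\beta^2\int_t^Ts^2\nu_s^2\,ds\le\frac83\log\frac Tt+C.\tag{10}$$
The value $8/3$ matters in the proof of Theorem 2.

**The limiting ray.** By (6), the map $\mathcal T=S\circ\psi$ is nonexpansive on $H$. It preserves norms, and on the unit sphere it changes inner products by $k_1$. The function $k_1$ is nondecreasing, and $k_1(\rho)>\rho$ for $\rho<1$. The iterated images of the sphere are thus nested, with diameters tending to zero. They shrink to a unit vector $\omega_*=\mathcal T\omega_*$.

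**Escape from the origin.** The component of $e^tu_t$ along $u_0$ is constant, so $e^tr_t\ge1$. Assumption 1 then gives $\mathbb E\phi_t'(u_t)\ge c$. In the monotone case, this mean is a positive continuous function of $e^tr_t$ with a positive limit. In the other case, it equals $\alpha_+/2$.

The vectors $S^ju_0$ are orthonormal, and integration by parts gives
$$\tfrac d{dt}\langle e^tu_t,S^{j+1}u_0\rangle=\mathbb E\phi_t'(u_t)\,\langle e^tu_t,S^ju_0\rangle .$$
Hence $e^{2t}r_t^2\ge\sum_j(ct)^{2j}/j!^2\ge\cosh(ct)$. It follows that $\dot u_t=r_t\big(\mathcal T\omega_t-\omega_t+O(e^{-ct})\big)$.

**The angle to the ray.** Let $M_t=\langle e^tu_t,\omega_*\rangle$. Since $\omega_*$ lies in the range of $S$, we have $M_0=0$. Both $\phi(e^tu_t)$ and $\psi(\omega_*)$ have nonnegative means, so
$$\dot M_t=\mathbb E\,\phi(e^tu_t)\psi(\omega_*)\ge-C|M_t| .$$
Thus $M_t\ge0$, and the angle $\vartheta_t$ between $\omega_t$ and $\omega_*$ is at most $\pi/2$.

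Put $w=1-\cos\vartheta$ and $q=\frac12\|\mathcal T\omega-\omega\|^2=1-\langle\omega,\mathcal T\omega\rangle$. Up to errors $O(e^{-ct})$, formula (5) gives
$$\dot w=-\beta(\sin\vartheta-\vartheta\cos\vartheta)-q\cos\vartheta,\qquad\dot r/r=-q,\qquad\nu^2\le2q.\tag{11}$$
In particular, $\dot w\le-cw^{3/2}+Ce^{-ct}$. Comparison with a large multiple of $(1+t)^{-2}$ gives $\vartheta_t\le C/(1+t)$. Integrating (11) then gives $\int_t^\infty q\le C(1+t)^{-2}$. So $r_t\asymp1$ and $r_t=r_\infty+O((1+t)^{-2})$ with $r_\infty>0$. This proves Proposition 1.

**The speed.** The flow of $\mathcal T-I$ is nonexpansive, so its speed is nonincreasing along each trajectory. Started from $u_s$ at time $s$, this flow stays within $Ce^{-s}$ of $u$. Hence $q_t\le Cq_s+Ce^{-2s}$ for $s\le t$. Averaging over $s\in[t/2,t]$ gives $q_t\le Ct^{-3}$, which is the first part of (10).

Finally, use $w\le\vartheta^2/2$ and $\sin\vartheta-\vartheta\cos\vartheta=\vartheta^3/3+O(\vartheta^5)$ in (11). This gives
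$$\frac d{dt}(t^2w)+\frac{t^2\nu^2}2\le\frac{(t\vartheta)^2-\beta(t\vartheta)^3/3}{t}+\frac C{t^2}\le\frac4{3\beta^2t}+\frac C{t^2}.$$
Since $t^2w$ is bounded, integration proves the second part of (10). ∎

### B.3 Proof of Theorem 2

The upper bound follows from Proposition 1. For the lower bound, put
$$Y(t,s)=Q_{xx}(t,s)-Q_{x\bar x}(t,s)=\tfrac12\langle u_t-\bar u_t,u_s-\bar u_s\rangle .$$

**Step 1: positivity.** Let $\Phi(q)=\mathbb E\phi_t(X)\phi_s(X')$, where the variances are $r_t^2,r_s^2$ and the covariance is $q$. We claim that $\Phi(0)\ge0$, and that $\Phi(q)\ge\Phi(q')$ whenever $q\ge\max(0,q')$.

This is immediate in the monotone case. In the other case, $\phi_t(z)=\frac{\alpha_+}2(z+b_t(z))$, where $b_t$ is even, nondecreasing in $|z|$, and satisfies $0\le b_t(z)\le|z|$. Then $\Phi(q)-\Phi(0)$ is a positive multiple of $q+\operatorname{Cov}(b_t(X),b_s(X'))$. This covariance is nondecreasing for $q\ge0$, because $b_t'$ and $b_s'$ are odd and nonnegative on $(0,\infty)$. By the Hermite expansion it is at most $|q|$. The claim follows.

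By (2), as long as $Q_{xx}$ and $Y$ are nonnegative on a square $[0,t_1]^2$, they satisfy there
$$Q_{xx}\ge e^{-t-s},\qquad Y\ge e^{-t-s}\Delta^2/2.\tag{12}$$
By continuity, (12) holds everywhere. Therefore $Y\ge\mathcal K(\chi Y)$, where $\chi=(\Sigma_{xx}-\Sigma_{x\bar x})/Y\ge0$. As $\chi$ is an average of $\Phi'$,
$$\chi(s,s')\ge1-\beta\angle(\omega_s,\bar\omega_{s'})-\varrho_s-\varrho_{s'} .$$
If $t_0$ is a large constant and $s,s'\ge t_0/2$, we obtain the two bounds
$$-\log\chi(s,s')\le\frac C{s\wedge s'},\qquad-\log\chi(s,s')\le1.001\Big(\beta\Big|\int_s^{s'}\!\nu\Big|+\beta\delta_s+\varrho_s+\varrho_{s'}\Big).\tag{13}$$

**Step 2: a starting time.** We choose constants in the order $\epsilon$, $\gamma_1$, $t_0$, and take $T\ge t_0$. Let $t$ be the last time in $[t_0,T]$ at which $\delta_t\ge10^{-3}/t$. If there is none, let $t=t_0$. In both cases $\delta_s\le10^{-3}/s$ on $(t,T]$.

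Put $I=[t-2\epsilon\sqrt t,\,t]$. In the first case, $\|u_t-\bar u_t\|\ge c/t$. By (10), each trajectory moves by at most $C\epsilon/t$ on $I$. A small $\epsilon$ therefore ensures $Y\ge c/t^2$ on $I^2$. In the second case, (12) gives $Y\ge c\Delta^2$ on $I^2$. Since $\delta_T^2\ge cY(T,T)$, it suffices to prove
$$Y(T,T)\ge c\,(t/T)^{1.96}\inf_{I^2}Y.\tag{14}$$

**Step 3: two Poisson clocks.** Let $T=\tau_0>\tau_1>\cdots$ and $T=\tau_0'>\tau_1'>\cdots$ have independent $\mathrm{Exp}(1)$ gaps. The operator $\mathcal K$ averages over one step of this pair, killed when a time becomes negative. So
$$Y(\tau_j,\tau_j')\prod_{i=1}^j\chi(\tau_i,\tau_i')$$
is a nonnegative supermartingale. Stop it at the first index for which both times are at most $t$.

Let $X_s=\#\{j\ge1:\tau_j>s\}-\#\{j\ge1:\tau_j'>s\}$. Exactly $|X_s|$ of the pairs $(\tau_j,\tau_j')$ straddle $s$. Let $B$ be the event that $|X_t|\le\epsilon\sqrt t$ and that each clock has at least $\epsilon\sqrt t+1$ points in $I$.

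On $B$, the stopped pair lies in $I^2$. Up to the stopping index, at most $|X_t|+1$ pairs have a time at most $t$. By the first bound in (13), these pairs contribute a factor of at least $c$. Applying the second bound to the remaining pairs gives
$$Y(T,T)\ge c\,\mathbb E[e^{-F};B]\,\inf_{I^2}Y,$$
where
$$F=1.001\Big(\beta\int_t^T\nu_s|X_s|\,ds+\sum_{t<\tau_j<T}\Big(\frac{10^{-3}\beta}{\tau_j}+\varrho_{\tau_j}\Big)+\sum_{t<\tau_j'<T}\varrho_{\tau_j'}\Big).$$

**Step 4: keeping the clocks together.** Set $\gamma=3$ for $s>2t$, and $\gamma=\gamma_1\ge3$ for $s\le2t$. Define $\mathbb Q$ as follows. As $s$ decreases from $T$ to $t$, the two clocks ring at rates
$$\sqrt{1+z^2}-z\quad\text{and}\quad\sqrt{1+z^2}+z,\qquad z=\frac{\gamma X_s}{2s}.$$
Below $t$, both rates are $1$.

Under $\mathbb Q$, the process $X$ has drift $-\gamma X_s/s$ and total jump rate at most $2+z^2$. The relative entropy accrues at rate
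$$2z\operatorname{arsinh}z-2\big(\sqrt{1+z^2}-1\big)\le z^2 .$$
The second moment $m(s)=\mathbb E_{\mathbb Q}X_s^2$ satisfies $m(T)=0$ and
$$-m'\le2-\frac{2\gamma m}s+\frac{\gamma^2m}{4s^2}.$$
For large $t_0$, comparison gives $m(s)\le0.401s$. For $s\le2t$ we also have $-m'\le2-\gamma_1m/(2t)$, which gives $m(t)\le6t/\gamma_1$. Taking $\gamma_1$ large and then $t_0$ large makes $\mathbb Q(B)\ge0.99$.

Write $\ell=\log(T/t)$. The entropy satisfies
$$\mathrm{Ent}\le\tfrac94(0.401)\,\ell+C\le0.903\,\ell+C.$$
By Cauchy–Schwarz and (10),
$$\beta\int_t^T\nu_s\sqrt{0.401s}\,ds\le\sqrt{0.401\cdot8/3}\;\ell+C\le1.0341\,\ell+C.$$
Each clock has mean rate at most $3$, and $3\beta\le1$. Hence $\mathbb E_{\mathbb Q}F\le1.037\,\ell+C$. Since $(0.903+1.037)/0.99<1.96$, inequality (8) proves (14). ∎

## C Spectrum of the Limiting NTK

We prove Theorem 3. With the unit-rate clocks of Appendix B.3, iterating (2) gives
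$$e^{-2T}K_\infty(x_a,x_b)=\sum_{j\ge0}\mathbb E\Big[\prod_{i=0}^{j-1}\dot\Sigma_{ab}(\tau_i,\tau_i')\ \Psi_{ab}(\tau_j,\tau_j');\ \tau_j,\tau_j'>0\Big],\tag{15}$$
where $\Psi_{ab}(t,s)=\Sigma_{ab}(t,s)+e^{-t-s}(x_a\cdot x_b)\dot\Sigma_{ab}(t,s)$ is bounded.

The clocks are independent and identically distributed. By the Schur product theorem, an expectation of this form is a positive semidefinite matrix in $(a,b)$ whenever each factor is a positive semidefinite kernel in $((a,t),(b,s))$.

**Upper bounds.** By (7), every product in (15) is bounded in absolute value by
$$P=\prod_{\tau_i>0}(1+\varrho_{\tau_i})\prod_{\tau_i'>0}(1+\varrho_{\tau_i'}).$$
The exponential formula for Poisson processes gives $\mathbb EP^2\le C$. The number of nonzero terms has second moment at most $CT^2$. So $K_\infty(x,x)\le CTe^{2T}$, which gives both upper bounds.

**Reduction to late times.** Discard the terms with $j>T/4$ and the second summand of $\Psi$. All of these are positive semidefinite.

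For $j\le T/4$, the event $E_j=\{\tau_j,\tau_j'\ge T/2\}$ fails with probability at most $Ce^{-cT}$. Restrict to $E_j$, and there replace $\phi_t$ by $\psi$. This changes each matrix entry by at most $Ce^{-cT}$. Writing $\rho_i=\langle\omega_{\tau_i}(x_a),\omega_{\tau_i'}(x_b)\rangle$, we obtain
$$e^{-2T}K_\infty\succeq G-CNe^{-cT}I,\qquad G_{ab}=\sum_{j\le T/4}\mathbb E\Big[r_{\tau_j}r_{\tau_j'}k_1(\rho_j)\prod_{i<j}k_0(\rho_i);E_j\Big].$$
On $E_j$ all angles are $O(1/T)$. Hence $G_{ab}\ge cT$ for all $a,b$, and $\lambda_{\max}\ge cNTe^{2T}$.

**The smallest eigenvalue.** The Taylor coefficients of $k_0(\rho)=1-\beta\pi/2+\beta\arcsin\rho$ are nonnegative. The coefficient of odd degree $k$ has order $k^{-3/2}$. For $0<\epsilon\le1$, let $p$ be the part of this series with degrees in $[T^2/\epsilon^2,\,2T^2/\epsilon^2]$. Then $p(1)\asymp\epsilon/T$.

Expand each factor as $k_0=(k_0-p)+p$, and keep only the terms with exactly one factor $p$. This gives a matrix $\tilde G\preceq G$. Each factor $k_0-p$ lies in $[1-C/T,1]$, so
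$$\tilde G_{ab}\asymp\sum_{i<j\le T/4}\mathbb E[p(\rho_i);E_j].$$

Let $a=b$. If $|\tau_i-\tau_i'|\le\epsilon\sqrt T$, then by (10) the angle is at most $C\epsilon/T$, and so $p(\rho_i)\ge c\epsilon/T$. The two times are independent and identically distributed, with variance at most $T/4$. Divide an interval of length $2\sqrt T$ around their mean into $O(1/\epsilon)$ pieces. Chebyshev's inequality and Cauchy–Schwarz show that both times fall in the same piece with probability at least $c\epsilon$. Thus
$$\tilde G_{aa}\ge cT\epsilon\,(\epsilon-Ce^{-cT}).$$

Let $a\ne b$. Since $Y\ge0$,
$$\langle\omega_t,\bar\omega_s\rangle\le\tfrac12\langle\omega_t+\bar\omega_t,\bar\omega_s\rangle\le\cos(\delta_t/2).$$
Theorem 2 gives $\rho_i\le1-c\Delta_T^2/T^2$ on $E_j$. Hence
$$0\le\tilde G_{ab}\le CT\epsilon\exp(-c\Delta_T^2/\epsilon^2).$$

Choose $\epsilon^2=c'\Delta_T^2/\log(2N/\Delta_T)$ with $c'$ small. For $T\ge C\log(2N/\Delta)$, the terms containing $e^{-cT}$ are negligible. Gershgorin's theorem then gives $\lambda_{\min}\ge cT\epsilon^2e^{2T}$. ∎

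## D Neural ODEs of Polynomial Width

Let $L=\lceil Tn^{1/40}\rceil$, $\kappa=T/L\asymp n^{-1/40}$ and $t_\ell=\ell\kappa$. We write $O_*(z)$ for a quantity bounded by $(2NT)^Cz$. The exponent in the width assumption is chosen last. So each of the finitely many terms $O_*(\kappa^c)$ below is smaller than any required power of $1/(2NT)$.

On $\mathbb R^n$, the symbols $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ and $\|\cdot\|_{4,n}$ denote the inner product and the $L^2$ and $L^4$ norms for the uniform probability measure on coordinates. In this appendix $A=W^0/\sqrt n$. We use the standard bound $\|A\|\le3$, which fails with probability at most $2e^{-n/2}$.

### D.1 Coupling with independent neurons

**A discrete limit process.** For each input, start from $(u_0,\xi_0)$ and define in $H$
$$\hat u_{\ell+1}=(1-\kappa)\hat u_\ell+\kappa Sp,\qquad\hat\xi_{\ell+1}=(1-\kappa)\hat\xi_\ell+\kappa Sp'+\kappa w_\ell .$$
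Here
$$p=\phi_{t_\ell}(\hat u_\ell)+\kappa\zeta,\qquad p'=\phi_{t_\ell}'(\hat u_\ell)\hat\xi_\ell+\kappa\zeta',\qquad w_\ell=S'\phi_{t_\ell}(u_{t_\ell}),$$
and $\zeta,\zeta'$ are new members of $(\zeta_j)$ at each use.

As long as $\|\hat u_\ell-u_{t_\ell}\|\le\frac12\inf_tr_t$, inequality (7) shows that a step multiplies the previous error by at most $1+\kappa\varrho_{t_\ell}$. The product of these factors is bounded. The new error per step is $O(\kappa^2)$ for $u$. For $\xi$ it is $\kappa\,O_*(\kappa^{1/8})$, by Hölder's inequality and (4) with $\epsilon=\kappa^{0.6}$. By induction,
$$\|\hat u_\ell-u_{t_\ell}\|=O_*(\kappa),\qquad\|\hat\xi_\ell-\xi_{t_\ell}\|=O_*(\kappa^{1/8}).\tag{16}$$

List all the variables $p,p'$ in order of increasing $\ell$ as $p_1,\dots,p_m$, where $m=2NL$. The $\zeta_j$ are independent of $\hat u$ and $\hat\xi$, so the Gram matrix $M$ of the $p_j$ satisfies $M\succeq\kappa^2I$. Let $M=R^\top R$ be its Cholesky factorization. Then
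$$Sp_j=\sum_{i\le j}R_{ij}z_i ,$$
where the $z_i$ are independent standard Gaussians, independent of $\mathfrak a=(g,g',\zeta,w)$. Each $p_j$ is a fixed function of $(\mathfrak a,z_1,\dots,z_{j-1})$.

**The coupling.** Take $n$ independent copies of $\mathfrak a$. Let the copies of $g$ be the rows of $U^0$, and let the other components be independent of $\theta^0$. Recursively:

1. Form $\mathbf p_j\in\mathbb R^n$ by applying the function above to each row.
2. Let $\mathbf e_j$ be the next Gram–Schmidt vector of $\mathbf p_1,\dots,\mathbf p_j$. In case of linear dependence, choose a new orthogonal unit vector measurably.
3. Set $\mathbf z_j=W^0\mathbf e_j$.

Each $\mathbf e_j$ is determined by the past and is orthogonal to its predecessors. So $Z=[\mathbf z_1\cdots\mathbf z_m]$ has independent standard Gaussian entries and is independent of the copies of $\mathfrak a$. The rows of the resulting vectors $\hat{\mathbf u}_\ell,\hat{\boldsymbol\xi}_\ell$ are therefore independent copies of $\hat u_\ell,\hat\xi_\ell$.

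Put $E=[\mathbf e_1\cdots\mathbf e_m]$ and $\Pi=EE^\top$. Conditionally on $Z$ and the copies of $\mathfrak a$,
$$W^0\overset{d}=ZE^\top+\tilde W(I-\Pi),\tag{17}$$
where $\tilde W$ is an independent standard Gaussian matrix.

**A good event.** Consider the row averages of the following variables, over all indices and inputs:
$$p_ip_j,\quad z_iz_j,\quad z_iz_jz_kz_l,\quad\zeta_j^2,\quad w_\ell^2,\quad\hat u_\ell^4,\quad\hat\xi_\ell^4,\quad\mathbf 1_{|\hat u_\ell|\le\kappa^{0.6}},\quad\phi_{t_\ell}'(\hat u_\ell)^2,$$
$$\phi_{t_\ell}'(\hat u_\ell)^2z_iz_j,\qquad\phi_{t_\ell}(\hat u^a_\ell)\phi_{t_{\ell'}}(\hat u^b_{\ell'}),\qquad\phi_T'(\hat u_L^a)\phi_T'(\hat u_L^b)\hat\xi_L^a\hat\xi_L^b .$$
There are $O_*(\kappa^{-4})$ such averages, each with variance $O_*(\kappa^{40})$. With probability $1-O_*(\kappa^{16})$, all of them are within $\kappa^{10}$ of their means. We work on this event. In particular, $\|Z\|\le2\sqrt n$, and $\|Zb\|_{4,n}\le2\|b\|$ for all $b\in\mathbb R^m$.

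Let $\hat R$ be the Cholesky factor of $\hat M=(\langle\mathbf p_i,\mathbf p_j\rangle_n)$. The upper triangular matrix $X=\hat RR^{-1}-I$ satisfies
$$X+X^\top+X^\top X=\Xi:=R^{-\top}(\hat M-M)R^{-1},\qquad\|\Xi\|_F=O_*(\kappa^7).$$
Hence $\sqrt2\|X\|_F\le\|\Xi\|_F+\|X\|_F^2$. Continuity along the segment from $M$ to $\hat M$ gives $\|X\|_F\le\|\Xi\|_F$. Thus $\|\hat R-R\|=O_*(\kappa^6)$.

By construction, $A\mathbf p_j=\sum_i\hat R_{ij}\mathbf z_i$. Interpolate $\hat{\mathbf u}$ and $\hat{\boldsymbol\xi}$ linearly in time. With $\ell=\lfloor t/\kappa\rfloor$, put $\hat D_t=\operatorname{diag}\phi_{t_\ell}'(\hat{\mathbf u}_\ell)$ and $\mathbf w_t=\mathbf w_\ell$. With errors measured in $\|\cdot\|_n$, we obtain
$$\dot{\hat{\mathbf u}}=-\hat{\mathbf u}+A\phi_t(\hat{\mathbf u})+O_*(\kappa),\qquad\dot{\hat{\boldsymbol\xi}}=-\hat{\boldsymbol\xi}+A\hat D_t\hat{\boldsymbol\xi}+\mathbf w_t+O_*(\kappa).\tag{18}$$

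### D.2 A uniform bound on the linearized flow

Call a measurable path of diagonal matrices *admissible* for a given input if, for all $t$,
$$\|D_t\|\le L_1,\qquad\|D_t-\hat D_t\|_F\le\kappa^{1/4}\sqrt n .$$

**Lemma 1.** *With probability $1-O_*(\kappa^{16})$, the following holds for every input, every admissible path and every $A'$ with $\|A'-A\|\le\kappa$. The propagator of $-I+A'D_t$ has norm at most $CT^3$ on $0\le s\le t\le T$.*

*Proof.* Fix an input, and condition as in (17).

**Step 1: a finite net.** For diagonal $D$, put $[D]=\max(\|DZ\|,\|D\|_F)/\sqrt n$. By (7) and the good event,
$$[\hat D_t]\le1+2\varrho_t+\kappa .$$
If $\|D\|\le2L_1$, Hölder's inequality gives $[D]\le C(\|D\|_F/\sqrt n)^{1/2}$.

Divide $[0,T]$ into $L'=\lceil T\kappa^{-1/10}\rceil$ cells of length $\varepsilon\asymp\kappa^{1/10}$. Average an admissible path over each cell. Round each entry of its difference from the average of $\hat D$ toward zero, to a multiple of $\varepsilon$. At most $C\varepsilon^3n$ entries per cell remain nonzero. The resulting sequences $(D_j)_{0\le j<L'}$ thus form a net of size at most
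$$\exp\big(CL'\varepsilon^3n\log(1/\varepsilon)\big)\le e^{\varepsilon n/2}.$$
The net is fixed under the conditioning. Its members satisfy
$$\|D_j\|\le L_1,\qquad[D_j]\le1+2\varrho_{j\varepsilon}+C\kappa^{1/8}.\tag{19}$$

Fix a member of the net. Define
$$V_{ij}=\varepsilon(1-\varepsilon)^{i-1-j}\mathbf 1_{j<i},\qquad\mathcal B(X)=(V\otimes X)\operatorname{diag}(D_j).$$
Then $\|V\|\le1$ and $\|V\|_F\le T$. We will bound the inverse of $I-\mathcal B(A)$.

**Step 2: the free model.** Realize the semicircular variables as $l_{ij}+l_{ij}^*$, where the $l_{ij}$ are creation operators on the full Fock space. They satisfy $l_{ij}^*l_{i'j'}=\mathbf 1_{(i,j)=(i',j')}$. With matrix units $E_{ij}$, put
$$X_+=\frac1{\sqrt n}\sum E_{ij}\otimes l_{ij},\qquad X_-=\frac1{\sqrt n}\sum E_{ij}\otimes l_{ij}^* .$$
For any scalar $n\times n$ matrix $B$, direct multiplication gives
$$X_+^*BX_+=X_-BX_-^*=\frac{\operatorname{tr}B}n\,I,\qquad X_-BX_+=\frac{B^\top}n .$$
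In particular, $\|X_-B\|=\|X_+^*B\|=\|B\|_F/\sqrt n$.

By (17), the free model of $A$ is
$$A_{\rm free}=P+X_--X_-\Pi,\qquad P=ZE^\top/\sqrt n+X_+(I-\Pi).$$
The identities above give
$$\|X_-\Pi\|+\|X_-D_jP\|\le C\sqrt{m/n},\qquad\|X_-D_j\|\le[D_j].$$
They also give
$$P^*D_j^2P=E\,\frac{Z^\top D_j^2Z}n\,E^\top+\frac{\operatorname{tr}D_j^2}n(I-\Pi)+O\big(\sqrt{m/n}\big).$$
The first two terms act on orthogonal subspaces, so $\|D_jP\|\le[D_j]+C(m/n)^{1/4}$. Because $X_-D_jP$ is small, we have the approximate factorization
$$I-\mathcal B(A_{\rm free})=\big(I-\mathcal B(X_-)\big)\big(I-\mathcal B(P)\big)+O\big(\sqrt{m/n}\big).\tag{20}$$

The inverse of the first factor sends $b$ to $b+\varphi$, where $\varphi_0=0$ and
$$\varphi_{j+1}=(1-\varepsilon+\varepsilon X_-D_j)\varphi_j+\varepsilon X_-D_jb_j .$$
The inverse of the second factor sends $b$ to $b+P\varphi$, where $\varphi_0=0$ and
$$\varphi_{j+1}=(1-\varepsilon+\varepsilon D_jP)\varphi_j+\varepsilon D_jb_j .$$
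By (19), all products of consecutive one-step operators are bounded by $C$. So $\|\varphi_j\|\le C\varepsilon\sum_i\|b_i\|$, and each inverse has norm at most $CT$. By (20),
$$\|(I-\mathcal B(A_{\rm free}))^{-1}\|\le CT^2 .$$

**Step 3: return to the Gaussian matrix.** Apply Theorem 6 to $I-\mathcal B(A)$, viewed as an affine function of $\tilde W$. Here $\mathsf s\le L_1\|V\|\le C$ and $\mathsf v\le L_1\|V\|_F/\sqrt n\le CT/\sqrt n$. With $z^2=\varepsilon n$, the loss in the smallest singular value is $O_*(\sqrt\varepsilon)$.

A union bound over the nets and the inputs fails with probability at most $Ne^{-\varepsilon n/2}$. Undoing the rounding changes $\mathcal B(A)$ by at most $3\varepsilon$. Therefore
$$\|(I-\mathcal B(A))^{-1}\|\le CT^2\tag{21}$$
holds for the cell averages of every admissible path.

**Step 4: continuous time.** Let $\dot\varphi=(-I+A'D_t)\varphi+b_t$ with $\varphi_0=0$. Put $\bar\varphi=\sup_t\|\varphi_t\|$ and $\bar b=\sup_t\|b_t\|$. Let $D_j$ now denote the cell averages. The values of $\varphi$ at the grid points satisfy
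$$\varphi_{j+1}=(1-\varepsilon+\varepsilon AD_j)\varphi_j+\varepsilon b_j',\qquad\|b_j'\|\le C(\bar b+\varepsilon\bar\varphi).$$
Equivalently, $\varphi=\mathcal B(A)\varphi+(V\otimes I)b'$. By (21), the root mean square of the $\|\varphi_j\|$ is at most $CT^2(\bar b+\varepsilon\bar\varphi)$. Substituting this into the same equation gives $\bar\varphi\le CT^3(\bar b+\varepsilon\bar\varphi)$. Hence $\bar\varphi\le CT^3\bar b$.

Finally, fix $s$ and a vector $y$, and take $b_t=(-I+A'D_t)y\,\mathbf 1_{t\ge s}$. For $t\ge s$, the vector $y+\varphi_t$ is the propagator applied to $y$. ∎

### D.3 Proof of Theorem 1

Suppose $\|\mathbf y-\hat{\mathbf u}_t\|_n\le\kappa^{0.9}$. By (4) with $\epsilon=\kappa^{0.6}$ and the good event,
$$\|\operatorname{diag}\phi_t'(\mathbf y)-\hat D_t\|_F\le C\kappa^{0.3}\sqrt n\le\kappa^{1/4}\sqrt n.\tag{22}$$
By averaging along a segment, the same bound holds for the matrix of divided differences of $\phi_t$ between two such vectors.

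Let $\theta\in\mathbb B$, and write $A'=W/\sqrt n$ for its weight matrix. Then $\|A'-A\|\le\kappa$ and $\|\mathbf u_0-\hat{\mathbf u}_0\|_n\le\kappa$. By (18), the difference $\mathbf u-\hat{\mathbf u}$ solves a linear equation with forcing $O_*(\kappa)$. Its coefficient is $-I+A'\tilde D_t$, where $\tilde D_t$ consists of divided differences.

Until the difference reaches size $\kappa^{0.9}$, the path $\tilde D$ is admissible. After that time, extend it by $\hat D$. Lemma 1 bounds the difference by $O_*(\kappa)$ up to that time, so the threshold is never reached. Thus
$$\sup_{\theta\in\mathbb B}\ \sup_{t\le T}\|\mathbf u_t-\hat{\mathbf u}_t\|_n=O_*(\kappa).\tag{23}$$
By (22), the true path $D_t$ is admissible, and Lemma 1 completes the proof. ∎

### D.4 Proof of Theorem 4

**At initialization.** Let $\boldsymbol\xi$ solve $\dot{\boldsymbol\xi}=(-I+AD_t)\boldsymbol\xi+\mathbf w_t$ with $\boldsymbol\xi_0=\hat{\boldsymbol\xi}_0$. Hölder's inequality gives $\|(D_t-\hat D_t)\hat{\boldsymbol\xi}_t\|_n=O_*(\kappa^{1/8})$. So (18) and Lemma 1 give $\|\boldsymbol\xi_T-\hat{\boldsymbol\xi}_T\|_n=O_*(\kappa^{1/8})$.

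Put $\mathbf q^a=D_T^a\boldsymbol\xi_T^a$. By the good event, (16), and the independence of $\xi$ and $u$,
$$\langle\mathbf q^a,\mathbf q^b\rangle_n=(\dot\Sigma_{ab}\Theta_{ab})(T,T)+O_*(\kappa^{1/8}).\tag{24}$$

The pair $(\hat{\boldsymbol\xi}_0,\mathbf w)$ is independent of $\theta^0$. Condition only on $(U^0,W^0)$, in the event that $\|A\|\le3$ and $\|J\|\le CT^3$. The $\mathbf q^a$ are then jointly Gaussian and centered. Their covariance matrices $B=\mathbb E[\mathbf q^a\mathbf q^{b\top}\mid U^0,W^0]$ have norm $O_*(1)$.

Both $\langle\mathbf q^a,\mathbf q^b\rangle_n$ and $v^{0\top}Bv^0/n$ have conditional mean $\operatorname{tr}B/n$ and conditional variance $O_*(1/n)$. So they differ by at most $\kappa$ for all $a,b$, except with probability $O_*(\kappa)$. Moreover,
$$\frac{v^{0\top}Bv^0}n=(x_a\cdot x_b)\langle\lambda_0^a,\lambda_0^b\rangle+\int_0^T\!\!\int_0^T\langle\lambda_t^a,\lambda_s^b\rangle\,\mathbb E\big[w^a_{\lfloor t/\kappa\rfloor}w^b_{\lfloor s/\kappa\rfloor}\big]\,ds\,dt .$$
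By (16), (23) and the good event, the last expectation equals $\langle\phi_t(\mathbf u_t^a),\phi_s(\mathbf u_s^b)\rangle_n+O_*(\kappa)$. Also $\|\lambda_t\|=O_*(1)$, since $\|v^0\|_n\le2$ except with exponentially small probability.

By (1), the display is therefore the contribution of $U$ and $W$ to $e^{-2T}K_{\theta^0}$, up to $O_*(\kappa)$. The contribution of $v$ is $\Sigma_{ab}(T,T)+O_*(\kappa)$. Together with (3) and (24), this gives
$$e^{-2T}\|K_{\theta^0}-K_\infty\|=O_*(\kappa^{1/8}).$$

**In the ball.** Let $\theta,\theta'\in\mathbb B$, and let $\tilde D_t$ contain the divided differences of $\phi_t$ between their trajectories. Let $\tilde J$ be the propagator of $-I+A'\tilde D_t$, where $A'=W'/\sqrt n$. Put $\tilde\lambda_t=\tilde J(T,t)^\top\tilde D_Tv'/\sqrt n$.

Insert $\tilde\lambda$ and the trajectory of $\theta$ into (1). Doing this for each input gives the rows of a matrix $G(\theta,\theta')$. The rows of $G(\theta,\theta)$ are the gradients. Subtracting the two ODEs gives the exact identity
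$$\big(f(x_a;\theta')-f(x_a;\theta)\big)_a=G(\theta,\theta')(\theta'-\theta).\tag{25}$$

Let $\lambda$ and $D$ be taken at initialization. Variation of constants gives
$$\tilde\lambda_t-\lambda_t=\tilde J(T,t)^\top(\tilde\lambda_T-\lambda_T)+\int_t^T\tilde J(s,t)^\top\big(\tilde D_sA'^\top-D_sA^\top\big)\lambda_s\,ds .$$
Under the conditioning above, the coordinates of $\sqrt nA^\top\lambda_s$ are centered Gaussians with variance $O_*(1)$. By Markov's inequality, with probability $1-O_*(\kappa^{1/16})$, every input satisfies
$$\|v^0\|_{4,n}+\int_0^T\|\sqrt nA^\top\lambda_s\|_{4,n}\,ds\le\kappa^{-1/16}.$$
Both $\tilde D$ and $D$ are admissible, so the diagonal of their difference has $\|\cdot\|_{4,n}$ norm at most $C\kappa^{1/8}$. Hölder's inequality and Lemma 1 give $\|\tilde\lambda_t-\lambda_t\|=O_*(\kappa^{1/16})$.

With (23), this shows that $e^{-T}\|G(\theta,\theta')-G(\theta^0,\theta^0)\|=O_*(\kappa^{1/16})$. Since $\kappa^{1/16}\asymp n^{-1/640}$, we conclude that
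$$\sup_{\theta,\theta'\in\mathbb B}\|G(\theta,\theta')G(\theta,\theta)^\top-K_\infty\|\le n^{-1/1000}e^{2T},\tag{26}$$
with failure probability $O_*(n^{-1/640})$. Taking $\theta'=\theta$ proves the theorem. ∎

### D.5 Proof of Proposition 2

Let $s=1/(4n)$ and $T'=(1+s)T$. The network with horizon $T'$ and weights $W$ equals the network with horizon $T$ and weights $(1+s)W$. Their diagonal kernels therefore satisfy $K^{T'}(W)\le4K^T((1+s)W)$.

The relative entropy between the laws of $(1+s)W$ and $W$ is at most $n^2s^2$. By Pinsker's inequality, their total variation distance is less than $1/4$. So the two events
$$K^T((1+s)W)\le2K^T_\infty,\qquad K^{T'}(W)\ge K_\infty^{T'}/2$$
intersect, and $K_\infty^{T'}\le16K_\infty^T$. Theorem 3 with $N=1$ gives $e^{2sT}\le C$. Hence $n\ge cT$. ∎

## E Global Convergence of Neural ODEs

We prove Theorem 5. Let $\mathbf r^k$ be the residual vector at step $k$. Given $(U^0,W^0)$, the output $e^{-T}f(x_a;\theta^0)$ is a centered Gaussian, whose variance is $O_*(1)$ by (23). So with probability at least $1-n^{-1/1000}$, both (26) and $\|\mathbf r^0\|\le n^{1/100}e^T$ hold.

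The width in part 1 ensures $n^{-1/1000}e^{2T}\le\lambda_{\min}/2$. In particular, $\|G(\theta,\theta)\|^2\le2\lambda_{\max}$ on $\mathbb B$.

Suppose that $\theta^j\in\mathbb B$ and $\|\mathbf r^j\|\le(1-\eta\lambda_{\min}/2)^j\|\mathbf r^0\|$ for all $j\le k$. Then
$$\|\theta^{k+1}-\theta^0\|\le\eta\sqrt{2\lambda_{\max}}\sum_{j\le k}\|\mathbf r^j\|\le\frac{4\sqrt{\lambda_{\max}L(\theta^0)}}{\lambda_{\min}}=O_*\big(n^{1/100+1/1000}\big).$$
This is at most $n^{1/40}$, so $\theta^{k+1}\in\mathbb B$. By (25),
$$\mathbf r^{k+1}=\big(I-\eta\,G(\theta^k,\theta^{k+1})\,G(\theta^k,\theta^k)^\top\big)\mathbf r^k .$$
By (26) and $\eta\le1/\lambda_{\max}$, the matrix on the right has norm at most $1-\eta\lambda_{\min}/2$. This closes the induction and proves part 1. Substituting the bounds of Theorem 3 gives part 2. ∎

## F Related Works

The closest work is Gao et al. (2025), whose model we use. They establish the NTK limit (Jacot et al., 2018), its positivity, and global convergence at a fixed horizon for activations with Lipschitz derivative. The induction in Appendix E is the standard one, used there and in Du et al. (2019). Marion et al. (2024), Barboni et al. (2024) and Chaintron et al. (2026) study continuous-depth training with depth-dependent weights on a fixed interval. Ling et al. (2023) treat weight-tied ReLU equilibrium models, with weights small enough to make the layer a contraction.

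For rectifier networks with independent layers, Yang and Schoenholz (2017) and Hayou et al. (2019) found angles decaying like the inverse depth. Xiao et al. (2020) found that the NTK of critically initialized ReLU networks has bounded condition number at large depth. Those calculations use scalar recursions at infinite width. Theorems 2 and 3 establish the corresponding behavior under weight sharing. The two-time covariance equation goes back to dynamical mean-field theory (Sompolinsky et al., 1988), and it appears for weight-tied ResNets in Muça Cirone et al. (2023).

The coupling in Appendix D.1 adapts Gaussian conditioning (Bolthausen, 2014) in the constructive form of Reeves (2025), whose general bounds allow $o(\log n)$ iterations. Seleznova (2026) studies how long the infinite-width description lasts for linear recurrences. Lemma 1 relies on the comparison theorem of Bandeira et al. (2023). Splitting a free operator into creation and annihilation parts is a classical device (Haagerup and Pisier, 1993). Here it is combined with identity (6) to identify the growth rate of a nonlinear flow that depends on the same matrix.
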